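# Nearly Matching Bounds on the Number of Synchronous Low-Rate ADCs Needed for Deterministic Sparse Fourier Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Iwen and Spencer showed that a signal of bandwidth $N$ with $B\approx N^\alpha$ non-zero frequencies can be recovered deterministically from $O(B\log N/\log\log N)$ low-rate analog-to-digital converters (ADCs). We ask how many are necessary. As in their work, the ADCs start together and sample uniformly, without noise, at integer rates. Fix $0<\alpha<\beta<1/2$ and allow rates up to $N^\beta$. For each fixed $1<r\le\infty$, we prove that the least number of ADCs permitting the $\ell_r/\ell_1$ error guarantee for all signals is
$$B^{1-1/r}\exp\left(-\Theta\left(\frac{\log N}{\log\log N}\right)\right).$$
The second factor comes from rates with many small prime factors, and pairwise coprime rates cannot attain it. For $r=1$, and hence for exactly sparse signals, $\exp(O((\log\log N)^2))$ ADCs suffice and $\Omega(\log N)$ are necessary. The upper bounds are explicit and have deterministic sublinear-time decoders. Their rates and sample counts are optimal up to a factor $B^\varepsilon$, for any fixed $\varepsilon>0$.

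**Index Terms**—Fourier transforms, Compressed sensing, Analog-to-digital conversion, Algorithms, Number theory

## I. INTRODUCTION

Sampling a periodic signal at $m$ equally spaced points reveals the sum of its Fourier coefficients over each residue class modulo $m$. The deterministic sparse Fourier transform (DSFT) of [1], [2] combines many such aliased spectra to reconstruct a frequency-sparse signal. In hardware, each modulus is one slow ADC. Iwen and Spencer [1] counted these converters: for $B=\Theta(N^\alpha)$ with $\alpha<1/2$, DSFT uses $O(B\log N/\log\log N)$ of them, each of rate $O(B\log^2N)$.

Later work strengthened the error guarantees [3], optimized the moduli [4], and treated sampling on a fixed grid [5]. These algorithms separate every frequency from every set of $B$ others. Done by aliasing, this takes at least about $B$ channels, and all of them use at least about $B^2$ samples. Fewer channels suffice for randomly placed frequencies [6]. Lund and Potukuchi [7] showed that roughly $\sqrt B\log N$ random coordinates of an $N$-word code of very large distance give expansion on sets of size $B$, which suggests a non-explicit saving for prime moduli. Cheraghchi and Indyk [8] obtained a nearly linear deterministic algorithm for the Walsh–Hadamard transform, but their hash functions are linear over $\mathbb F_2$ and are not realized by aliasing.

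This paper studies the best possible choice of synchronous integer rates below $N^\beta$, where $\alpha<\beta<1/2$. The answer depends on the guarantee. For exactly sparse signals we reduce the number of ADCs from about $B$ to $\exp(O((\log\log N)^2))$. For the standard $\ell_2/\ell_1$ guarantee of compressed sensing the answer is $B^{1/2+o(1)}$. More generally, for $\ell_r/\ell_1$ with $r>1$ we determine both the exponent $1-1/r$ and the order of the next term. That term is a saving of the size of the maximal order of the divisor function. We obtain it by arranging small primes on a Johnson graph, so that aliasing errors cancel.

Several ingredients are borrowed. Lemma 3 adapts the lossless condensers of Ta-Shma, Umans and Zuckerman [9], which rest on [10], [11] and the weak designs of [12], to residues modulo primes. Lemma 4 is the identification step of DSFT, and the use of primes in Lemma 7 follows [2], [13]. Median estimates and the halving of the sparsity are standard [14], [15], as is the use of null vectors for lower bounds [16]. To our knowledge, the cancellation in Lemmas 5 and 6 and the matching divisor bound in Theorem 10 are new.

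## II. PRELIMINARIES

Let $\mathcal I=(-N/2,N/2]\cap\mathbb Z$. We identify a signal $f(t)=\sum_{\omega\in\mathcal I}x_\omega e^{i\omega t}$ with its coefficient vector $x\in\mathbb C^{\mathcal I}$. An ADC of *rate* $m\in\mathbb N$ records $f(2\pi k/m)$ for $0\le k<m$. One FFT converts these samples into the *class sums*
$$x[h;m]=\sum_{\omega\equiv h\ (\mathrm{mod}\ m)}x_\omega .$$
A *bank* is a finite set $\mathcal M$ of rates, chosen independently of the signal.

Let $\sigma_B(x)$ be the $\ell_1$ norm of $x$ after its $B$ largest entries are deleted. For $1\le r\le\infty$, put $\theta=1-1/r$. A bank has the *$\ell_r/\ell_1$ guarantee with constant $C$* if some function of its samples returns, for every $x$, a vector $z$ with
$$\|x-z\|_r\le C\,B^{-\theta}\sigma_B(x).\tag{1}$$
For any $r$, this implies exact recovery of $B$-sparse signals.

Throughout, we write
$$n=\lceil\log_2N\rceil,\qquad \Lambda=\frac{\ln N}{\ln\ln N},$$
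and $p_l$ is the $l$th prime. A non-zero integer of absolute value below $N$ has at most $n$ prime factors, of which at most $\Lambda$ exceed $\ln N$. We take $N$ large in terms of all fixed parameters, on which implied constants may depend. Exact complex arithmetic (including roots of unity), comparisons, and operations on $O(\log N)$-bit integers have unit cost.

Call a vector *invisible* if all of its samples vanish. A decoder satisfying (1) returns $0$ on zero samples, which gives the following.

**Fact 1.** *If a bank satisfies (1), then every invisible $v$ has $\|v\|_r\le CB^{-\theta}\sigma_B(v)$.*

For a vector $u$, the mass that interferes with $\omega$ modulo $a$ is
$$\nu_a(\omega)=\sum_{\omega'\ne\omega,\ \ \omega'\equiv\omega\ (\mathrm{mod}\ a)}|u_{\omega'}| .$$
An *estimator with leakage $\rho$* is a bank together with an algorithm that turns the class sums of any $u\in\mathbb C^{\mathcal I}$ into a vector $w$, given by its non-zero entries, such that
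$$|w_\omega-u_\omega|\le\rho\,\nu_1(\omega)\qquad\text{for all }\omega\in\mathcal I .$$
Its *cost* is the larger of its runtime and the sum of its rates.

For example, one may estimate $u_\omega$ by averaging $u[\omega;m]$ over $K$ rates $m\le N/2$. A frequency $\omega\pm m$ then enters with weight at least $1/K$. Averaging therefore cannot have leakage below $1/K$. Lemma 6 will do better with signed combinations.

Estimators can be composed with hashing. Let $\mathcal A$ be a list of moduli, possibly with repetitions, and take an estimator with bank $\mathcal D$, leakage $\rho$ and cost $T$. The class sums of $u$ modulo $ad$ determine the class sums modulo $d$ of the restriction of $u$ to each class modulo $a$. No coprimality is needed for this.

For each $a\in\mathcal A$, run the estimator on each restriction and keep the outputs lying in that class. This gives a vector $w^a$ with $|w^a_\omega-u_\omega|\le\rho\nu_a(\omega)$. Let $w$ be the coordinatewise median of the $w^a$, taken separately on real and imaginary parts. It is found by sorting the non-zero outputs.

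**Fact 2.** *The composition uses the rates $ad$ with $a\in\mathcal A$ and $d\in\mathcal D$. Up to logarithmic factors, it costs $T\sum_{a\in\mathcal A}a$. If $\nu_a(\omega)\le\nu$ for more than half of the $a\in\mathcal A$, then $|w_\omega-u_\omega|\le2\rho\nu$.*

Section III constructs the moduli and estimators that we need. Section IV assembles them into an algorithm, and Section V proves the lower bounds.

## III. REQUIRED LEMMAS

In this section $\gamma\in(0,1)$ is fixed. An element of a set $S$ *collides* modulo $a$ if it is congruent to another element of $S$. We first show that very few moduli are needed to prevent most collisions.

**Lemma 3.** *For every integer $1\le s\le N$, one can construct in time $N^{o(1)}$ a list $\mathcal A_s$ of $\exp(O((\ln\ln N)^2))$ positive integers, each at most $sN^\gamma$, with the following property. If $S\subseteq\mathcal I$ and $|S|\le s$, then $\omega$ collides modulo $a$ for at most $s|\mathcal A_s|/16$ pairs $(\omega,a)\in S\times\mathcal A_s$.*

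*Proof:* Put $\delta=(\gamma/200)^2$, $\ell=\lceil\delta^{-1}\log_2(2n)\rceil$ and $L=2^\ell$. Then $L=n^{O(1)}$, $2n\le L^\delta$ and $p_L\le L^{1+\delta}$. Label the first $L$ primes by the strings in $\{0,1\}^\ell$.

Consider a table with $\ell$ rows and $b=\lceil2\ell/\delta\rceil$ columns. As in [12], choose sets $D_1,D_2,\dots$, each containing one cell from every row, so that
$$\sum_{j<i}2^{|D_i\cap D_j|}\le(1+\delta)(i-1).\tag{2}$$
For a random $D_i$, each term has mean $(1+1/b)^\ell\le1+\delta$. Choosing the cells one row at a time to minimize the conditional mean therefore achieves (2).

For a filling $y$ of the table with bits, let $q_i(y)$ be the prime labeled by the bits on $D_i$. Let $M_i(y)$ be the product of the distinct primes $q_j(y')$, where $j<i$ and $y'$ agrees with $y$ outside $D_i$. Then $M_i(y)$ does not depend on the bits in $D_i$, and it is divisible by each of $q_1(y),\dots,q_{i-1}(y)$. By (2),
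$$M_i(y)\le L^{(1+3\delta)(i-1)}.\tag{3}$$
Set
$$\lambda=\log_Ls,\qquad i_0=\max\{0,\lfloor(1-3\delta)\lambda\rfloor-1\},\qquad i_1=i_0+\lceil\sqrt\delta\log_LN\rceil .$$
The list $\mathcal A_s$ consists of $M_i(y)p_l$ for all $y$, all $i_0<i\le i_1$, and all $l\le L^2$. Its length is $2^{\ell b}n^{O(1)}$. By (3), its entries are at most $sN^{2\sqrt\delta}L^3\le sN^\gamma$.

To count collisions, we may enlarge $S$ so that $|S|=s$. Let $X$ be uniform on $S$, and let $Y$ be an independent uniform filling. Let $\pi_i$ be the probability that the class of $X$ modulo $M_i(Y)$ contains at least $L$ elements of $S$. Write $X_i=X\bmod q_i(Y)$, and let $\mathsf H$ denote Shannon entropy to base $L$. By the chain rule,
$$\lambda\ge\sum_{i\le i_1}\mathsf H(X_i\mid Y,X_1,\dots,X_{i-1})\ge\sum_{i\le i_1}\mathsf H\big(X_i\mid Y,\ X\bmod M_i(Y)\big).$$

Fix the bits of $Y$ outside $D_i$, and fix a class containing at least $L$ elements of $S$. The prime $q_i(Y)$ is still uniform and independent of $X$. Two independent uniform elements of $S$ in this class agree modulo that prime with probability at most $1/L+n/L\le L^{\delta-1}$. Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, the entropy of $X_i$, averaged over the prime, is thus at least $1-\delta$. Hence
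$$\sum_{i\le i_1}\pi_i\le\frac{\lambda}{1-\delta}\le(1+2\delta)\lambda .$$

For $i\le i_0$, formula (3) gives $M_i(y)\le s/L^2$, so $\pi_i\ge1-1/L$. Since $i_0\le L$, these terms sum to at least $i_0-1\ge(1-3\delta)\lambda-3$. It follows that
$$\sum_{i_0<i\le i_1}\pi_i\le5\delta\lambda+3\le6\delta\log_LN .$$
The mean of $\pi_i$ over the indices in the list is therefore at most $6\sqrt\delta$. When the class of $X$ has fewer than $L$ elements of $S$, a collision survives the further factor $p_l$ with probability at most $Ln/L^2$. The total collision probability is at most $6\sqrt\delta+n/L<1/16$. ∎

We now turn to estimators, beginning with the simplest.

**Lemma 4.** *The bank $\{p_1,\dots,p_n\}$ supports an estimator with leakage $1$ and cost $n^{O(1)}$.*

*Proof:* For each prime, select a class whose sum is largest in absolute value. At most one $\omega^*\in\mathcal I$ lies in all selected classes. If there is one, set $w_{\omega^*}=\sum_\omega u_\omega$, which has error at most $\nu_1(\omega^*)$. Set all other entries to zero. Any $\omega$ with $|u_\omega|>\nu_1(\omega)$ lies in the unique largest class for every prime, and so equals $\omega^*$. ∎

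To pass the $1/K$ barrier we use the Johnson graph. Let $k\ge2$, and let $V$ be the family of $k$-subsets of $\{1,\dots,2k\}$. Two such sets are adjacent when they share $k-1$ elements.

By a *clique* we mean either all members of $V$ containing a given $(k-1)$-set, or all members contained in a given $(k+1)$-set. There are $\kappa=2\binom{2k}{k-1}$ cliques, each with $k+1$ vertices. Every edge lies in exactly one clique of each type. For $Z\subseteq V$, define
$$g(Z)=\#\{\text{cliques }\Gamma:\ |\Gamma\cap Z|=2\}-\#\{\text{edges inside }Z\}.$$

**Lemma 5.** *There are coefficients $c_U$, non-zero only when $U$ is a subset of a clique and $|U|\ge2$, such that $g(Z)=\sum_{U\subseteq Z}c_U$. Moreover,*
$$g(V)=-\frac{\kappa k(k+1)}4\qquad\text{and}\qquad|g(Z)|\le2|Z|^{3/2}\ \text{ for all }Z\subseteq V .$$

*Proof:* The first statement follows from the identity
$$\mathbf 1\big[|\Gamma\cap Z|=2\big]=\sum_{U\subseteq\Gamma\cap Z}(-1)^{|U|}\binom{|U|}2 .$$
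The value of $g(V)$ is minus the number of edges, which is $\frac\kappa2\binom{k+1}2$.

For the bound, assign each clique counted in $g(Z)$ to the edge $\Gamma\cap Z$. An edge inside $Z$ then contributes $+1$ if neither of its cliques contains a third point of $Z$. It contributes $-1$ if both do, and $0$ otherwise.

Fix $v\in Z$. Its neighbors $(v\setminus\{a\})\cup\{b\}$ form a $k\times k$ grid with coordinates $(a,b)$. The cliques through $v$ are the rows and columns of this grid, with $v$ added. Mark the cells that belong to $Z$. Call a marked cell *active* if it is the only marked cell in both its row and its column, or in neither. If $d_v$ is the number of active cells, then
$$|g(Z)|\le\tfrac12\sum_{v\in Z}d_v .$$

Call two cells *skew* if they share neither a row nor a column. Fix an active cell $c$. Any other active cell $c'$ supplies a marked cell skew to $c$, in one of three ways.

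- If $c'$ is skew to $c$, take $c'$ itself.
- If $c'$ is in the row of $c$, then it is not alone in its row, and hence not alone in its column. Take another marked cell of that column.
- If $c'$ is in the column of $c$, likewise take another marked cell in the row of $c'$.

The assignment is injective within each case. There are thus at least $d_v(d_v-1)/3$ ordered skew pairs of marked cells.

A skew pair consists of two $k$-sets sharing $k-2$ elements, and such sets have exactly four common neighbors. Therefore $\sum_vd_v(d_v-1)\le12|Z|^2$, and so $\sum_vd_v^2\le13|Z|^2$. Cauchy–Schwarz gives $\sum_vd_v\le\sqrt{13}\,|Z|^{3/2}$. ∎

Thus $|g(V)|$ is of order $k^2$ per clique, while $g$ is only $O(k^{3/2})$ on any set the size of a bounded number of cliques. The next lemma exploits this gap in $\Theta(\Lambda)$ copies at once.

**Lemma 6.** *There are $c=c(\gamma)>0$ and an explicit estimator with $K_0=N^{o(1)}$ rates, each at most $N^\gamma$, whose cost is $N^{\gamma+o(1)}$ and whose leakage is at most $e^{-c\Lambda}/K_0$.*

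*Proof:* Fix $k$ so large that $16(3(k+1)/\gamma)^{3/2}\le k(k+1)$. Put
$$t=\left\lfloor\frac{\gamma\Lambda}{2(k+1)}\right\rfloor,\qquad J=\left\lceil\frac{2(k+1)}\gamma\right\rceil,\qquad\rho_1=(2\kappa)^{-t}.$$
For large $N$ we have $\Lambda/t\le3(k+1)/\gamma$.

Choose distinct primes $q_{i,v}\in(\ln N,\ln^2N]$ for $1\le i\le t$ and $v\in V$. For every sequence of cliques $\Gamma_1,\dots,\Gamma_t$, use the rate
$$\prod_{i=1}^t\prod_{v\in\Gamma_i}q_{i,v}\le(\ln N)^{2(k+1)t}\le N^\gamma .$$
Make $J$ copies of this construction on disjoint sets of primes. Only $O(\Lambda)$ primes are required, so the Prime Number Theorem provides them. The bank has $K_0=J\kappa^t=N^{o(1)}$ rates.

In one copy, define for each integer $y$
$$Z_i(y)=\{v\in V:\ q_{i,v}\mid y\},\qquad F(y)=\prod_{i=1}^t\frac{g(Z_i(y))}{g(V)} .$$
Then $F(0)=1$. If $0<|y|<N$, then $\sum_i|Z_i(y)|\le\Lambda$. Lemma 5 and the arithmetic–geometric mean inequality give
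$$|F(y)|\le\left(\frac{8(\Lambda/t)^{3/2}}{\kappa k(k+1)}\right)^t\le\rho_1 .\tag{4}$$

Expanding by Lemma 5, we may write $F(y)=\sum_db_d\mathbf 1[d\mid y]$. Every $d$ that occurs divides a rate and is at least $(\ln N)^{2t}$. Both the number of terms and $\sum_d|b_d|$ are bounded by some $A=e^{O(t)}=N^{o(1)}$. The quantity
$$\Phi(\omega)=\sum_db_d\,u[\omega;d]=\sum_{\omega'}F(\omega'-\omega)u_{\omega'}$$
is therefore computable from the class sums. By (4),
$$|\Phi(\omega)-u_\omega|\le\rho_1\nu_1(\omega).\tag{5}$$

It remains to decide where to evaluate $\Phi$. For each $d$ in each copy, retain the $R=\lceil2A/\rho_1\rceil$ classes whose sums are largest in absolute value. For every choice of one retained class from each of the $J$ copies, solve the resulting congruences. Their moduli are pairwise coprime, with product at least $(\ln N)^{2tJ}\ge N$, so at most one solution lies in $\mathcal I$. This yields at most $(AR)^J=N^{o(1)}$ candidates. Output $\Phi(\omega)$, from the first copy, on the candidates and zero elsewhere. The cost is $N^{\gamma+o(1)}$.

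Suppose that $|u_\omega|>2\rho_1\nu_1(\omega)$. Then $\|u\|_1\le|u_\omega|/\rho_1$, and (5) gives $|\Phi(\omega)|>|u_\omega|/2$ in every copy. Each copy therefore has a $d$ with
$$\big|u[\omega;d]\big|>\frac{|u_\omega|}{2A}\ge\frac{\|u\|_1}R .$$
Fewer than $R$ classes modulo $d$ can exceed $\|u\|_1/R$, so this class was retained. Hence $\omega$ is a candidate.

The leakage is thus at most $2\rho_1=2J2^{-t}/K_0$, and $t=\Theta(\Lambda)$. ∎

**Lemma 7.** *For $1/N\le\rho\le1$, there is an explicit estimator with leakage $\rho$, rates at most $\rho^{-1}N^{\gamma+o(1)}$, and cost at most $\rho^{-2}N^{\gamma+o(1)}$. Its number of rates can be taken to be either*

*(a) $O(n^2/\rho)$, or*

*(b) at most $\rho^{-1}e^{-c\Lambda}+N^{o(1)}$, where $c=c(\gamma)>0$.*

*Proof:* Start from Lemma 4 for (a), or from Lemma 6 for (b). Say that this estimator has $K_0$ rates and leakage $\rho_0\le1$. Compose it with the first $P=\lceil6n\rho_0/\rho\rceil$ primes.

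We have $\sum_{l\le P}\nu_{p_l}(\omega)\le n\nu_1(\omega)$. Hence more than half of these primes satisfy $\nu_{p_l}(\omega)\le3n\nu_1(\omega)/P$, and Fact 2 gives leakage $\rho$. There are at most $K_0+6nK_0\rho_0/\rho$ rates, and $p_P\le\rho^{-1}n^{O(1)}$. The stated bounds follow, after decreasing $c$. ∎

The last lemma is for the lower bounds. Write $e(\xi)=e^{2\pi i\xi}$ and $\tilde u(\xi)=\sum_\omega u_\omega e(\omega\xi)$, and let $\|\xi\|$ be the distance from $\xi$ to $\mathbb Z$. The samples of $u$ are the values of $\tilde u$ on
$$\mathcal X=\{k/m\bmod1:\ m\in\mathcal M,\ k\in\mathbb Z\}.$$

**Lemma 8.** *Fix $\beta<1/2$. There is a probability vector $\varphi$ on $\mathcal I$ with $\varphi_0=O(1/N)$ and*
$$|\tilde\varphi(\xi)|\le N^{-4}\qquad\text{whenever }\|\xi\|\ge N^{-2\beta}.\tag{6}$$
*If all rates are at most $N^\beta$, then every $y\in\mathbb C^{\mathcal X}$ is the sample vector of some $u$ of the form*
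$$u_\omega=\varphi_\omega\sum_{\xi\in\mathcal X}y'_\xi\,e(-\omega\xi),\qquad\|y'-y\|_\infty\le2N^{-3}\|y\|_\infty .$$

*Proof:* The uniform distribution on $\{-b,\dots,b\}$ has transform at most $1/(4b\|\xi\|)$ in absolute value. Let $\varphi$ be its $j$-fold convolution, with $j=\lceil5/(1-2\beta)\rceil$ and $b=\lfloor N/(3j)\rfloor$. This gives the first statement.

Distinct points of $\mathcal X$ are at least $N^{-2\beta}$ apart, so $|\mathcal X|\le N^{2\beta}$. The equations for $y'$ have the matrix $(\tilde\varphi(\xi-\xi'))_{\xi,\xi'\in\mathcal X}$. By (6), this is the identity plus a matrix whose absolute row sums are at most $N^{-3}$. A Neumann series gives the solution and the bound. ∎

## IV. RUNTIME AND MEASUREMENT BOUNDS

Fix $\alpha,\varepsilon\in(0,1)$ and $1\le r\le\infty$. Put $B=\lceil N^\alpha\rceil$ and $\gamma=\alpha\varepsilon/3$, and let $s_0$ be the least power of two that is at least $B$. The algorithm starts from $z=0$ and performs the following round for $s=s_0,s_0/2,\dots,1$.

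1. Compose the list $\mathcal A_{2s}$ of Lemma 3 with the estimator of Lemma 7 for leakage
$$\rho_s=\frac{(s/s_0)^\theta}{200n}.$$
Use option (a) if $r=1$ and option (b) otherwise.
2. Apply the composition to the residual $u=x-z$, obtaining $w$. The class sums of $u$ are found by subtracting those of $z$ from those of $x$.
3. Let $E$ index the $2s$ largest entries of $w$ in absolute value, and add these entries to $z$.

There are at most $n$ rounds, and the rates do not depend on $x$. The output has at most $4s_0\le8B$ non-zero entries.

We first analyze one round. Let $H$ be any set of at most $s$ frequencies, and write $u_{\bar H}$ for the part of $u$ outside $H$. Put $\nu=8\|u_{\bar H}\|_1/s$. Let $H'$ be the set of $\omega\in\mathcal I$ for which $\nu_a(\omega)>\nu$ holds for at least half of the $a\in\mathcal A_{2s}$. We claim that
$$|H'|<\lceil s/2\rceil .\tag{7}$$

If not, choose $H''\subseteq H'$ of size $\lceil s/2\rceil$. At least $s|\mathcal A_{2s}|/4$ pairs $(\omega,a)$ with $\omega\in H''$ have $\nu_a(\omega)>\nu$. By Lemma 3, at least $s|\mathcal A_{2s}|/8$ of them involve no collision in $H\cup H''$. Their values $\nu_a(\omega)$ thus sum to more than $|\mathcal A_{2s}|\,\|u_{\bar H}\|_1$. For each fixed $a$, however, these values are sums over disjoint sets that avoid $H$. This contradiction proves (7).

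By Fact 2, every $\omega\notin H'$ satisfies
$$|w_\omega-u_\omega|\le\eta:=16\rho_s\|u_{\bar H}\|_1/s .$$
Let $E'=E\setminus(H\cup H')$. Then $|E'|\ge|H\setminus E|+s/2$. By the choice of $E$,
$$|u_\omega|\le|u_{\omega'}|+2\eta\qquad(\omega\notin E\cup H',\ \omega'\in E').\tag{8}$$

Let $u'$ be the new residual. Its entries outside $H'$ are of three kinds.

- Those in $E$ have size at most $\eta$.
- Those in $H\setminus E$ can be matched to distinct entries of $u$ in $E'$, which by (8) they exceed by at most $2\eta$.
- The rest are unchanged entries of $u_{\bar H}$, and they lie outside $E'$.

At most $3s$ entries are of the first two kinds. For every $1\le p\le\infty$, the triangle inequality therefore gives
$$\|u'_{\bar{H'}}\|_p\le\|u_{\bar H}\|_p+2\eta(3s)^{1/p}\le\|u_{\bar H}\|_p+96\rho_ss^{1/p-1}\|u_{\bar H}\|_1 .\tag{9}$$
Applying (8) to the smallest entry of $u$ in $E'$ also gives
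$$\|u'_{\bar{H'}}\|_\infty\le2\|u_{\bar H}\|_1/s+2\eta\le3\|u_{\bar H}\|_1/s .\tag{10}$$

Now write $\sigma=\sigma_B(x)$. In the first round, let $H$ index the $B$ largest entries of $x$. In each later round, let $H$ be the previous $H'$, as (7) permits. After the round with $s=1$, the set $H'$ is empty.

By (9) with $p=1$, the $\ell_1$ norm outside the exceptional set never exceeds $(1+1/(2n))^n\sigma\le2\sigma$. After the first round, (10) and the inequality $\|v\|_r\le\|v\|_1^{1/r}\|v\|_\infty^\theta$ bound the $\ell_r$ norm there by $3\sigma s_0^{-\theta}$. By (9) with $p=r$, each later round adds at most $\sigma s_0^{-\theta}/n$. Hence
$$\|x-z\|_r\le4B^{-\theta}\sigma .$$

Finally, we count resources. The rates in round $s$ are at most
$$s\rho_s^{-1}N^{2\gamma+o(1)}\le BN^{2\gamma+o(1)}.$$
Its samples, FFTs and estimation cost at most
$$s\rho_s^{-2}N^{2\gamma+o(1)}\le B^{\max(1,2\theta)}N^{2\gamma+o(1)}.$$
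Subtracting $z$ costs $O(B)$ per rate. Over all rounds, the number of rates is $\exp(O((\ln\ln N)^2))$ when $r=1$. When $r>1$, it is at most
$$\exp\big(O((\ln\ln N)^2)\big)\big(B^\theta e^{-c\Lambda}+N^{o(1)}\big).$$
Here $(\ln\ln N)^2=o(\Lambda)$, and $B^\theta$ is at least a fixed positive power of $N$. We have proved the following theorem.

**Theorem 9.** *Fix $\alpha,\varepsilon\in(0,1)$ and $1\le r\le\infty$, and let $B=\lceil N^\alpha\rceil$ with $N$ sufficiently large. There is an explicit bank with the $\ell_r/\ell_1$ guarantee with constant $4$. Its rates are at most $B^{1+\varepsilon}$, and it takes at most $B^{\max(1,\,2-2/r)+\varepsilon}$ samples. For some constant $c>0$, its number of ADCs is at most*
$$\begin{cases}\exp\big(O((\ln\ln N)^2)\big)&\text{if }r=1,\\[2pt] B^{1-1/r}\exp(-c\ln N/\ln\ln N)&\text{if }r>1.\end{cases}$$
*A deterministic algorithm constructs the bank and returns a vector $z$ satisfying (1), with at most $8B$ non-zero entries, in time $O(B^{2-1/r+\varepsilon})$.*

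## V. SAMPLING: LOWER BOUNDS

We next show that no choice of synchronous integer rates below $N^\beta$ does much better, whatever decoder is used. Let $\tau$ denote the divisor function.

**Theorem 10.** *Fix $0<\alpha<\beta<1/2$, $C\ge1$ and $1\le r\le\infty$, and let $B=\lceil N^\alpha\rceil$ with $N$ sufficiently large. Suppose that a bank $\mathcal M$ of $K$ rates, the largest being $Q\le N^\beta$, satisfies (1). Then:*

*(i) $\sum_{m\in\mathcal M}\tau(m^2)\ge B^\theta/(8C)$, and consequently $K\ge B^\theta e^{-\Lambda}$.*

*(ii) If the rates are pairwise coprime, or each is a product of boundedly many primes, then $K=\Omega(B^\theta)$.*

*(iii) The number of distinct samples is $\Omega(B^{\max(1,2\theta)})$.*

*(iv) $Q>B/(7n)$.*

*(v) $K>\log_2B$. This part needs only exact recovery of $B$-sparse signals.*

*Proof:* Apply Lemma 8 with $y\equiv1$, which is the sample vector of a unit coefficient at frequency $0$. Subtracting the resulting $u$ from that unit vector gives an invisible vector $v$. Since $|u_0|\le2\varphi_0|\mathcal X|=o(1)$, we have $\|v\|_r\ge1/2$. Put
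$$G(\omega)=\sum_{\xi\in\mathcal X}e(-\omega\xi),\qquad W=\sum_\omega\varphi_\omega|G(\omega)| .$$
Then $\|v\|_1\le W+2$, and Fact 1 gives
$$W+2\ge\frac{B^\theta}{2C}.\tag{11}$$
Parts (i)–(iii) come from three upper bounds for $W$. We will use that, by (6), every positive integer $a\le Q$ satisfies
$$a\sum_{\omega:\ a\mid\omega}\varphi_\omega=\sum_{k=0}^{a-1}\tilde\varphi(k/a)\le2 .\tag{12}$$

(i) Group the points of $\mathcal X$ by their reduced denominators. This expresses $G$ as the sum, over all $d$ dividing some rate, of the Ramanujan sums [17]
$$\sum_{\substack{k\bmod d\\(k,d)=1}}e(-k\omega/d)=\sum_{a\mid d}\mu(d/a)\,a\,\mathbf 1[a\mid\omega].$$
By (12),
$$W\le2\sum_{m\in\mathcal M}\sum_{d\mid m}\sum_{a\mid d}|\mu(d/a)|=2\sum_{m\in\mathcal M}\tau(m^2).$$
The last identity holds term by term, since both sides are multiplicative in $m$ and the inner double sum is $2j+1$ at $m=p^j$. Now (11) gives the first inequality. For the second, note that $m^2\le N$. Wigert's bound [17] states that $\max_{a\le N}\tau(a)=\exp((\ln2+o(1))\Lambda)$, and $\ln2<1$.

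(ii) If $m$ is a product of $j$ primes, then $\tau(m^2)\le3^j$ and (i) applies. If the rates are pairwise coprime, their grids meet only at $0$. In that case
$$G(\omega)=1+\sum_{m\in\mathcal M}\big(m\mathbf 1[m\mid\omega]-1\big),$$
so $W\le1+3K$ by (12).

(iii) Cauchy–Schwarz and (6) give
$$W^2\le\sum_{\xi,\xi'\in\mathcal X}\tilde\varphi(\xi-\xi')\le2|\mathcal X| .$$
By (11), $|\mathcal X|=\Omega(B^{2\theta})$. Also $|\mathcal X|\ge B$, since otherwise some non-zero $B$-sparse vector is invisible.

(iv) Suppose that $7nQ\le B$. Let $\psi$ be the $3n$-fold convolution of the uniform distribution on $\{-Q,\dots,Q\}$, and put $x_\omega=\psi_\omega e(-\omega/(2Q))$. This vector is $B$-sparse and has $\ell_1$ norm $1$, so $\|x\|_r\ge1/B$.

Every point of $\mathcal X$ is at distance at least $1/(2Q)$ from $1/(2Q)$. All samples of $x$ are therefore at most $2^{-3n}\le N^{-3}$ in absolute value. Lemma 8 gives a vector $u$ with the same samples and $\|u\|_1\le2N^{-2}$. Then $x-u$ is invisible, with
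$$\|x-u\|_r\ge1/B-2N^{-2}\qquad\text{and}\qquad\sigma_B(x-u)\le2N^{-2}.$$
This contradicts Fact 1.

(v) We use the cube construction from discrete tomography (see [18]). If $K\le\log_2B$, then $\prod_{m\in\mathcal M}(1-e^{imt})$ is a non-zero signal with at most $B$ frequencies. They lie in $[0,KQ]\cap\mathbb Z\subset\mathcal I$, and the signal vanishes at every sample point. ∎

Choosing $\varepsilon$ with $\alpha(1+\varepsilon)<\beta$ in Theorem 9 and combining the two theorems gives our main result.

**Theorem 11.** *Fix $0<\alpha<\beta<1/2$, $C\ge4$ and $1<r\le\infty$, and let $B=\lceil N^\alpha\rceil$. As $N\to\infty$, the least number of synchronous ADCs with integer rates at most $N^\beta$ that permit the $\ell_r/\ell_1$ guarantee with constant $C$ is*
$$B^{1-1/r}\exp\left(-\Theta\left(\frac{\ln N}{\ln\ln N}\right)\right).$$
*For $r=1$, and for exact recovery of $B$-sparse signals, the least number lies between $\log_2B$ and $\exp(O((\ln\ln N)^2))$.*

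## VI. CONCLUSION

For synchronous integer rates up to $N^\beta$, with $\alpha<\beta<1/2$, the $\ell_r/\ell_1$ guarantee costs $B^{1-1/r+o(1)}$ converters. The roughly $B$ converters counted in [1] have the right exponent only for $r=\infty$. Even there, Theorem 10(ii) shows that rates with two prime factors, as used by DSFT, miss the optimum by a factor $\exp(\Omega(\log N/\log\log N))$. By parts (iii) and (iv), the banks of Theorem 9 also come within $B^{\varepsilon+o(1)}$ of the best possible sample count and maximum rate.

The results are asymptotic, and the constants in Lemmas 3 and 6 are far too large for practical use. We have not treated measurement noise. The lower bounds do not cover delayed clocks, non-integer rates, or rates above $\sqrt N$. Within the model, two questions remain: the constant in the second-order term of Theorem 11, and whether polylogarithmically many ADCs suffice for exactly sparse signals.

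## REFERENCES

[1] M. A. Iwen and C. V. Spencer, "Improved bounds for a deterministic sublinear-time sparse Fourier algorithm," in *Proc. CISS*, 2008.

[2] M. A. Iwen, "A deterministic sub-linear time sparse Fourier algorithm via non-adaptive compressed sensing methods," in *Proc. SODA*, 2008.

[3] M. A. Iwen, "Improved approximation guarantees for sublinear-time Fourier algorithms," *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[4] J. Bailey, M. A. Iwen, and C. V. Spencer, "On the design of deterministic matrices for fast recovery of Fourier compressible functions," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[5] Y. Li and V. Nakos, "Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee," in *Proc. ICALP*, 2020.

[6] S. Pawar and K. Ramchandran, "Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity," arXiv:1305.0870, 2013.

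[7] B. Lund and A. Potukuchi, "On the list recoverability of randomly punctured codes," in *Proc. APPROX/RANDOM*, 2020.

[8] M. Cheraghchi and P. Indyk, "Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform," *ACM Trans. Algorithms*, vol. 13, 2017.

[9] A. Ta-Shma, C. Umans, and D. Zuckerman, "Lossless condensers, unbalanced expanders, and extractors," *Combinatorica*, vol. 27, 2007.

[10] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[11] L. Trevisan, "Extractors and pseudorandom generators," *J. ACM*, vol. 48, 2001.

[12] R. Raz, O. Reingold, and S. Vadhan, "Extracting all the randomness and reducing the error in Trevisan's extractors," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[13] S. Ganguly and A. Majumder, "CR-precis: A deterministic summary structure for update data streams," in *Proc. ESCAPE*, 2007.

[14] R. Berinde, P. Indyk, and M. Ružić, "Practical near-optimal sparse recovery in the L1 norm," in *Proc. Allerton Conf.*, 2008.

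[15] E. Porat and M. J. Strauss, "Sublinear time, measurement-optimal, sparse recovery for all," in *Proc. SODA*, 2012.

[16] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[17] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., Oxford University Press, 2008, Chapters 16 and 18.

[18] J. Matoušek, A. Přívětivý, and P. Škovroň, "How many points can be reconstructed from $k$ projections?" *SIAM J. Discrete Math.*, vol. 22, 2008.
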